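# The Batch-Size Reversal in the Implicit Bias of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam's hyperparameters $(\beta_1,\beta_2)$ are believed to influence how sharp a minimizer it selects. From a truncated expansion of a one-step correction, Cattaneo and Shigida predicted that raising $\beta_2$ flattens the solution at small batch sizes and sharpens it at large ones. We prove such a reversal for the iterates themselves, in networks whose weights are smooth functions of disjoint groups of parameters, such as deep diagonal networks. For fixed betas and batch size $b$, Adam moves along the minimizers by a gradient flow of sharpness, at a signed rate that we compute without expanding in the noise. For a $\pm1$ feature present in a fraction $p$ of the samples, the effect of $\beta_2$ reverses at an asymptotically sharp threshold $b=\Lambda_*(1-\beta_2)/p$, where $\Lambda_*\approx1.8$. Flattening is therefore fastest at a fixed second-moment half-life measured in samples. The simple noise scale does not determine this transition. We also show that, under label noise of constant magnitude, Adam flattens for every data order if and only if $\beta_2\le\beta_1$.

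## 1 Introduction

Adam [10] is the default optimizer in much of deep learning, and its best setting depends on the batch size. Small batches favor $\beta_2$ very close to one, while large-batch training often uses $\beta_2$ close to $\beta_1$. Marek et al. [14] found that a good rule is to keep $\beta_1$ fixed and to hold the half-life of the second moment constant in tokens.

Cattaneo and Shigida [4] proposed an explanation through sharpness. In full-batch training, Adam's memory penalizes a proxy for $\ell_\infty$-sharpness with coefficient
$$\tau_1-\tau_2,\qquad \tau_i:=\frac{\beta_i}{1-\beta_i},$$
which is negative for the default betas [2]. They expanded this correction to second order in the mini-batch noise. After further simplifications, they predicted that its dependence on each beta reverses when $b$ is comparable to the simple noise scale $\mathcal B_{\rm simple}$, the ratio of the gradient variance to the squared gradient norm.

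As those authors point out, the prediction is directional. It extrapolates a small-noise expansion to noise of order one. It also concerns a term that moves the iterates by only $O(\eta)$ over the $O(\eta^{-1})$ steps analyzed, where $\eta$ is the learning rate. The underlying question remains: does the sharpness of the solution that Adam reaches show a reversal, and where?

We answer it in a class of models where the memory correction is the entire implicit bias. Our contributions are the following.

1. We remove memory along an arbitrary gradient sequence (Theorem 3.1). We deduce that, over order $\eta^{-2}$ steps, Adam follows a gradient flow of sharpness at an explicit rate $c$ (Theorem 3.2). Sharpness changes by order one on this horizon.

2. We compute $c$ for independent symmetric noise (Theorem 3.3). When $\beta_2^{10}\ge\beta_1$, it increases with $\beta_1$ at every batch size, so there is no reversal in $\beta_1$.

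3. We prove that the effect of $\beta_2$ does reverse for sparse features, in the predicted direction (Theorem 3.4). We give explicit ranges on both sides and an asymptotically sharp threshold. To our knowledge, this is the first proof of the reversal for the sharpness of Adam's iterates.

4. We show that $\beta_1=\beta_2$ is the exact boundary for flattening under every data order when the noise has constant magnitude (Theorem 3.6). For any $\beta_1<\beta_2$, changing only the batch size can turn flattening into unbounded sharpening (Corollary 3.7).

### 1.1 Related Work

**Tuning Adam.** The scaling $1-\beta_2\propto b$ appears in the SDE rule of Malladi et al. [13], which also rescales $\beta_1$ and $\eta$, and in the empirical rule of [14]. Zhang et al. [18] give a batch-dependent threshold on $\beta_2$ for convergence. Kar [8] finds that the ratio $(1-\beta_2)/(pb)$ controls the fixed-point bias of RMSProp on rare tokens. The same ratio appears here for a different effect: our fixed point is unbiased, and the ratio controls which minimizer is selected.

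**Implicit bias of memory.** Our first step follows the memory removal of [3, 4], and averaging a correction over batches goes back to Smith et al. [15]. The mean update at fixed betas is the Adam vector field of Dereich and Jentzen [6, 7]. The importance of symmetric noise for its zeros is shown in [5]. Sweeney [16] studies the fluctuations that optimizer memory creates under reshuffling.

**Motion along minimizers.** Noise-driven flattening was identified for SGD in [1, 12]. Li, Wen and Lyu [11] show that Adam with label noise reduces $\operatorname{tr}(\operatorname{Diag}(\nabla^2\mathcal L)^{1/2})$ when $1-\beta_2\asymp\eta^2$. Zhang, Wen, Li and Lyu [17] derive the slow dynamics for $1-\beta_2\asymp\eta^\alpha$ with $1\le\alpha<2$. In our regression model, the functional of [11] is a weighted sum of the quantities $S_i$ below, so the regularizer itself is not new. Our subject is its coefficient at fixed betas, which those limits do not describe.

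## 2 Framework

**Losses and gradients.** The parameters are split into finitely many blocks $\theta^i\in\Theta_i$, with each $\Theta_i$ open and convex. Block $i$ produces one weight $w_i=f_i(\theta^i)$. We assume that $f_i\in C^3$ and that none of its first partial derivatives vanishes on $\Theta_i$. The loss of batch $t$ is
$$\mathcal L_t(\theta)=\ell_t(w),\qquad \ell_t\in C^2 .$$
Thus $\ell_t$ may be the loss of any smooth network. An ordinary weight is a block of size one. A weight of a deep diagonal network is a block with $f_i(\theta^i)=\prod_j\theta^i_j$ on an orthant. When discussing one block, we drop the index $i$.

**Definition 2.1 (Adam).** Let $0<\beta_1<\sqrt{\beta_2}<1$ and put
$$\mu_k=(1-\beta_1)\beta_1^k,\qquad \nu_k=(1-\beta_2)\beta_2^k,\qquad \alpha_t=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}.$$
With the convention $0/0=0$, the update is
$$\theta_{t+1,j}=\theta_{t,j}-\eta\alpha_t\,\frac{\sum_{k=0}^t\mu_k\,\partial_j\mathcal L_{t-k}(\theta_{t-k})}{\big(\sum_{k=0}^t\nu_k\,|\partial_j\mathcal L_{t-k}(\theta_{t-k})|^2\big)^{1/2}}.$$

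This is bias-corrected Adam with $\epsilon=0$, the value at which the predictions of [4] are stated.

**Sharpness.** For each block, define
$$\sigma_j=\operatorname{sign}\partial_jf,\qquad S=\|\nabla f\|_1,\qquad V_j=\frac{\partial_jS}{|\partial_jf|}.$$
The vector $\sigma$ is constant on $\Theta$. Let $w^*$ minimize the mean loss, with Hessian $H$ in $w$, and let $\mathcal L$ be the mean loss as a function of $\theta$. On the manifold $\Gamma=\{\theta:w=w^*\}$,
$$\max_{\|e\|_\infty\le\varrho}\mathcal L(\theta+e)-\mathcal L(\theta)=\frac{\varrho^2}{2}\max_{|z_i|\le S_i}z^\top Hz+o(\varrho^2).\tag{1}$$
So $\ell_\infty$-sharpness is a nondecreasing function of the $S_i$.

Let $\Phi_s$ be the flow on $\{f=w^*\}$, for positive or negative time $s$, of
$$\dot\zeta=-\Big(V-\frac{\nabla f\cdot V}{S}\,\sigma\Big)(\zeta).\tag{2}$$
In the metric $\sum_j|\partial_jf|\,d\theta_j^2$, the vector $V$ is the gradient of $S$, and $\sigma$ is normal to the level sets of $f$. Hence (2) is the gradient flow of $S$ along the minimizers. Unless $\theta_0$ is a critical point of $S$ on the level set, $S(\Phi_s(\theta_0))$ is strictly decreasing in $s$.

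**The regression model.** Our main example has labels $y=\langle w^*,x\rangle+\xi$ and per-sample loss $\frac12(\langle w,x\rangle-y)^2$. Each batch averages $b$ independent samples. The law of $(x,\xi)$ has finite support, is invariant under changing the sign of any one feature $x_i$, and satisfies $\mathbb P(x_i\xi\ne0)>0$ for all $i$. The leading term of (1) is then $\frac{\varrho^2}{2}\sum_i\mathbb E[x_i^2]S_i^2$.

The *sparse model* is the special case where $|\xi|$ is constant, $x_i\in\{0,\pm1\}$, and $\mathbb P(x_i\neq0)=p$.

### 2.1 Warm-up: A Product of Two Parameters

Let $f(u,v)=uv$ with $u,v>0$, and write $r_t=\ell_t'(w_t)$. The two gradients are $r_tv_t$ and $r_tu_t$. If the parameters were frozen, normalization would make their updates identical for every sequence of batches. Thus $u-v$ can change only because Adam remembers gradients taken at earlier parameter values.

Here $S=u+v$ and $V=(1/v,1/u)$, so (2) contracts $u-v$ at rate $1/w^*$. Theorem 3.2 will give, after $T/\eta^2$ steps,
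$$S^2\longrightarrow 4w^*+(u_0-v_0)^2e^{-2cT/w^*}.\tag{3}$$
A positive rate $c$ leads to the flattest minimizer. A negative rate makes sharpness grow exponentially.

### 2.2 Summary

The general argument has three steps. We reduce the effect of memory to one scalar sequence, average that sequence over a long horizon, and determine how the average depends on the hyperparameters.

## 3 The Sharpness of Adam's Iterates

### 3.1 Step 1: Removing Memory Along Every Path

Fix a block. Let $r_t=\partial_i\ell_t(w_t)$ be the scalar backpropagated into it, with $r_t=0$ for $t<0$. Define
$$m_t=\sum_{k\ge0}\mu_kr_{t-k},\qquad R_t^2=\sum_{k\ge0}\nu_kr_{t-k}^2,\qquad U_t=\frac{m_t}{R_t},$$
$$C_t=\sum_{k\ge1}U_{t-k}\Big(\beta_1^k\frac{m_{t-k}}{R_t}-\beta_2^k\frac{m_tR_{t-k}^2}{R_t^3}\Big).\tag{4}$$
The weights $\pi_{t,k}=\nu_kr_{t-k}^2/R_t^2$ describe the age of the second-moment memory. Put $h_t^2=1+\sum_kk^2\pi_{t,k}$.

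**Theorem 3.1 (Pathwise memory removal).** For each compact $\mathcal K\subset\Theta$ there are constants $K,\eta_0>0$, depending only on $f,\mathcal K,\beta_1,\beta_2$, with the following property. If $\eta\le\eta_0$ and $\theta_0,\dots,\theta_{M-1}\in\mathcal K$, then, whatever the sequence $(r_t)$,
$$\theta_{t+1}=\theta_t-\eta\alpha_tU_t\,\sigma-\eta^2C_tV(\theta_t)+\varepsilon_t,\qquad \sum_{t<M}\|\varepsilon_t\|\le K(\eta^2+M\eta^3)\max_{t<M}h_t^2 .$$

The proof is in Appendix A. The first-order motion is always parallel to the fixed vector $\sigma$. Motion across these parallel lines comes from $C_tV$, the counterpart of the correction term in [4].

### 3.2 Step 2: Averaging over a Long Horizon

Suppose the data stream consists of i.i.d. epochs of $n$ batches, with finitely many possible epochs and arbitrary dependence within an epoch. This includes sampling with replacement ($n=1$), random reshuffling, and fixed cyclic orders.

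Extend the stream to $t\in\mathbb Z$. Let $U_t^w$ and $C_t^w$ be computed from the frozen sequence $r_t^w=\partial_i\ell_t(w)$. Writing $\bar{\mathbb E}$ for the expectation averaged over the times in one epoch, set
$$F_i(w)=\bar{\mathbb E}\,U_t^w,\qquad c_i=\bar{\mathbb E}\,C_t^{w^*}.$$
We call $c_i$ the *flattening rate*.

**Theorem 3.2 (Limiting dynamics).** Assume that, for every block $i$:

(i) $\mathbb P(\partial_i\ell_t(w^*)\ne0)>0$ for some $t$;

(ii) $(w_i-w_i^*)F_i(w)>0$ for all $w$ near $w^*$ with $w_i\ne w_i^*$.

Let $\theta_0\in\Gamma$, and suppose each $\Phi^i_{c_is}(\theta_0^i)$ exists for $0\le s\le T$. Then, as $\eta\to0$,
$$\max_i\max_{t\le T/\eta^2}\big\|\theta_t^i-\Phi^i_{c_i\eta^2t}(\theta_0^i)\big\|\longrightarrow0\quad\text{in probability.}$$
The regression model satisfies (i) and (ii) for all $b,\beta_1,\beta_2$.

The proof is in Appendix B. Condition (ii) serves only to keep $w_t$ near $w^*$. The theorem reduces every comparison of sharpness to a comparison of rates.

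**Theorem 3.3 (The rate under independent noise).** Suppose the $r_t^{w^*}$ are i.i.d., symmetric, finitely supported and not identically zero. Put
$$Y_t=(r_t^{w^*})^2,\qquad Z_t=\sum_{q\ge0}\beta_2^qY_{t-q},\qquad \kappa=\frac{\mathbb EY_0^2}{(\mathbb EY_0)^2}.$$

(a) The rate is positive and equals
$$c=\frac{(1-\beta_1)^2}{1-\beta_2}\sum_{j\ge0,\ l\ge1,\ u\ge0}\beta_1^{2j+l+u}\beta_2^{u}\ \mathbb E\,\frac{Y_{-j}Y_l}{Z_0^{1/2}Z_{l+u}^{3/2}}.\tag{5}$$

(b) If $\beta_2^{10}\ge\beta_1$, then $\partial c/\partial\beta_1>0$.

(c) If $\beta_2^{10}\ge\beta_1$ and $\kappa(1-\beta_2)\le1/22$, then $\partial c/\partial\beta_2<0$.

The proof is in Appendix C.

### 3.3 Step 3: Interpretation

**The effect of $\beta_2$ at fixed $\beta_1$.** In the sparse model, let
$$\Lambda=\frac{pb}{1-\beta_2}$$
be the expected number of occurrences of a feature within the second-moment window. Put $\operatorname{Ein}(z)=\int_0^z(1-e^{-s})\,ds/s$. Let $D_\Lambda$ have the generalized Dickman law, defined by $\mathbb Ee^{-zD_\Lambda}=e^{-\Lambda\operatorname{Ein}(z)}$, and set
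$$\Psi(\Lambda)=\Lambda\,\mathbb E\big[(D_\Lambda+1)^{-1/2}(D_\Lambda+2)^{-3/2}\big].$$

**Theorem 3.4 (The reversal).** Consider the sparse model with $\beta_2\ge\beta_0:=\max(0.99,\beta_1^{1/10})$.

(a) If $\Lambda\le0.3$, then $\partial c/\partial\beta_2>0$. If $\Lambda\ge65$, then $\partial c/\partial\beta_2<0$.

(b) There is a unique $\Lambda_*>0$ such that $\Psi'>0$ on $(0,\Lambda_*)$ and $\Psi'<0$ on $(\Lambda_*,\infty)$.

(c) Fix $\beta_1$. As $pb\to0$, locally uniformly in $\Lambda\in(0,\infty)$,
$$\frac{c}{pb}\longrightarrow\frac{\beta_1}{1-\beta_1^2}\,\Psi(\Lambda).\tag{6}$$
Every maximizer $\beta_2^*$ of $c$ over $[\beta_0,1)$ satisfies $1-\beta_2^*\sim pb/\Lambda_*$.

(d) Fix $\beta_1$ and $\varepsilon>0$. For all $\beta_2$ sufficiently close to one, simultaneously for all $p$ and $b$,
$$\Lambda\le\Lambda_*-\varepsilon\ \Longrightarrow\ \frac{\partial c}{\partial\beta_2}>0,\qquad \Lambda\ge\Lambda_*+\varepsilon\ \Longrightarrow\ \frac{\partial c}{\partial\beta_2}<0 .$$

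The proof is in Appendix D. Numerical quadrature gives $\Lambda_*\approx1.8$, a value that the proofs do not use. Combining part (a) with Theorem 3.2 and the strict decrease of $S$ along (2) gives a statement about two training runs.

**Corollary 3.5.** In the sparse model, let $\beta_0\le\beta_2<\beta_2'$. Run Adam with each value for $\lfloor T/\eta^2\rfloor$ steps from the same $\theta_0\in\Gamma$, where $T>0$ and both limiting trajectories exist up to time $T$. Assume some block starts at a noncritical point of $S_i$ on its level set. Then, in the limit $\eta\to0$, the sharpness $p\sum_iS_i^2$ of the $\beta_2'$ run is

- strictly smaller if $pb\le0.3(1-\beta_2')$;
- strictly larger if $pb\ge65(1-\beta_2)$.

For example, take $\beta_1=0.9$ and $p=10^{-5}$. Raising $\beta_2$ from $0.99$ to $0.999$ flattens the solution for every $b\le30$ and sharpens it for every $b\ge65{,}000$.

Formula (5) shows the mechanism. Raising $\beta_2$ enlarges the response to a new gradient, through the factor $(1-\beta_2)^{-1}$. It also keeps more old gradients in the denominators $Z_t$. The first effect wins when the memory is nearly empty, and the second wins when it is full.

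**The transition scale.** Replace the sparse features by dense ones, $x_i=\pm\sqrt p$. The loss $\mathcal L$ is unchanged, and so is the gradient covariance on $\Gamma$. But now $\kappa\le3$, so Theorem 3.3(c) makes $c$ decreasing on $[\beta_0,1)$ at every batch size. No criterion built from the loss and that covariance can therefore locate the reversal. In particular, $\mathcal B_{\rm simple}$ is infinite on $\Gamma$ in both models.

By (6), the flattening per sample, $c/b$, depends asymptotically on $(b,\beta_2)$ only through $b/(1-\beta_2)$. This invariance at fixed $\beta_1$ is the half-life rule of [14].

**The effect of $\beta_1$ at fixed $\beta_2$.** At $\beta_2=0.999$, Theorem 3.3(b) covers all $\beta_1\le0.99$. Throughout this range, more momentum gives faster flattening, whatever the batch size.

**The effect of data order.** Independent symmetric noise always gives $c>0$, so the negative coefficient $\tau_1-\tau_2$ has not yet appeared. It appears when successive batches are correlated.

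Take one block and $\ell_t(w)=\frac12(w-w^*+\chi_t)^2$ with $\chi_t=\pm1$. An *order* is any rule, random or deterministic, for arranging $n/2$ signs of each kind within an epoch.

**Theorem 3.6 (The boundary $\beta_1=\beta_2$).** Every order satisfies (i) and (ii) of Theorem 3.2. With $m_t=\sum_k\mu_k\chi_{t-k}$, its rate is
$$c=(\tau_1-\tau_2)\,\bar{\mathbb E}m_t^2+\frac12\sum_{k\ge1}\beta_2^k\,\bar{\mathbb E}(m_t-m_{t-k})^2.\tag{7}$$
If $\beta_2\le\beta_1$, then $c>0$ for every order. If $\beta_2>\beta_1$, the infimum of $c$ over epoch lengths and orders is $\tau_1-\tau_2<0$.

**Corollary 3.7.** For any $\beta_1<\beta_2$ there is a data stream such that Theorem 3.2 applies with $c>0$ at $b=1$ and with $c<0$ at all sufficiently large $b$.

Both results are proved in Appendix E. In the setting of (3), the small-batch run approaches the flattest minimizer, while the large-batch run sharpens exponentially.

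**Takeaway.** In these models, a rare feature is flattened fastest when the second-moment window contains about two of its occurrences. This calls for $1-\beta_2$ proportional to the batch size. Choosing $\beta_1=\beta_2$ serves a different purpose: under noise of constant magnitude, it prevents sharpening caused by data order.

## 4 Scope of the Results

The theorems take $\epsilon=0$ and let $\eta\to0$ with the other hyperparameters fixed. Each parameter must feed a single weight. For general overparametrization, such as a product of matrices, first-order noise can also move along the minimizers, and we make no claim about that case. Theorem 3.4 concerns sampling with replacement and one feature frequency at a time. We do not claim that its mechanism accounts for the transformer experiments in [4].

## References

1. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
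2. M. D. Cattaneo, J. M. Klusowski, B. Shigida. On the implicit bias of Adam. ICML, 2024.
3. M. D. Cattaneo, B. Shigida. How memory in optimization algorithms implicitly modifies the loss. 2025.
4. M. D. Cattaneo, B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642.
5. S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem. Preprint, 2025.
6. S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.
7. S. Dereich, A. Jentzen, S. Kassing. ODE approximation for the Adam algorithm: General and overparametrized setting. arXiv:2511.04622.
8. S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.
9. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
10. D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
11. X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness. NeurIPS, 2025.
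12. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.
13. S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.
14. M. Marek, S. Lotfi, A. Somasundaram, A. G. Wilson, M. Goldblum. Small batch size training for language models. NeurIPS, 2025.
15. S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
16. J. Sweeney. Optimizer memory makes shuffle order a first-order source of fine-tuning noise. arXiv:2606.29554.
17. K. Zhang, H. Wen, X. Li, K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.
18. Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

## A Proof of Theorem 3.1

Throughout the appendices, $K$ denotes a constant that may change from line to line. Put $h=\max_{t<M}h_t$ and $\gamma=\beta_1/\sqrt{\beta_2}<1$. For any sequence,
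$$\mu_k|r_{t-k}|/R_t\le\mu_k/\sqrt{\nu_k}\le K\gamma^k.\tag{8}$$
Hence $|U_t|\le K$. The same bound for the coordinate gradients gives $\|\theta_{t+1}-\theta_t\|\le K\eta$. If $R_t=0$, the block has received no gradient and $\varepsilon_t=0$. So assume $R_t>0$.

Fix a coordinate $j$. Put $\varphi=\log|\partial_jf|$ and $z_k=\varphi(\theta_{t-k})-\varphi(\theta_t)$ for $0\le k\le t$. Then $|z_k|\le K\min(1,\eta k)$. The update of coordinate $j$ is $-\eta\alpha_t\sigma_jP_0(1)$, where
$$R(s)^2=\sum_k\nu_kr_{t-k}^2e^{2sz_k},$$
$$P_q(s)=\frac{\sum_k\mu_kr_{t-k}z_k^qe^{sz_k}}{R(s)},\qquad Q_q(s)=\frac{\sum_k\nu_kr_{t-k}^2z_k^qe^{2sz_k}}{R(s)^2}.$$
For $s\in[0,1]$ and $q\le2$, inequality (8) gives $|P_q|\le K\eta^q$. Since the $z_k$ are bounded, also $|Q_q|\le K(\eta h_t)^q$. Differentiation gives
$$P_0'=P_1-P_0Q_1,\qquad P_0''=P_2-2P_1Q_1+3P_0Q_1^2-2P_0Q_2.$$
Therefore
$$P_0(1)=U_t+O(\eta h_t),\tag{9}$$
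$$P_0(1)=U_t+\sum_k\Big(\frac{\mu_kr_{t-k}}{R_t}-U_t\pi_{t,k}\Big)z_k+O(\eta^2h^2).\tag{10}$$

By (9), $\theta_{l+1}-\theta_l=-\eta\alpha_lU_l\sigma+O(\eta^2h)$. Since $\sigma\cdot\nabla\varphi=\sigma_jV_j$, telescoping gives
$$z_k=\eta\sigma_jV_j(\theta_t)\sum_{l=t-k}^{t-1}\alpha_lU_l+O\big(\eta^2(kh+k^2)\big).$$
Insert this into (10) and exchange the sums:
$$P_0(1)=U_t+\eta\sigma_jV_j(\theta_t)\sum_{k=1}^t\alpha_{t-k}U_{t-k}B_{t,k}+O(\eta^2h^2),$$
where
$$B_{t,k}=\sum_{q\ge k}\Big(\frac{\mu_qr_{t-q}}{R_t}-U_t\pi_{t,q}\Big)=\beta_1^k\frac{m_{t-k}}{R_t}-\beta_2^k\frac{m_tR_{t-k}^2}{R_t^3}.$$

This is the claimed expansion, except that the $k$th term of (4) carries the factor $\alpha_t\alpha_{t-k}$. We have $|B_{t,k}|\le Kh^2/k^2$ and $|\alpha_t\alpha_{t-k}-1|\le K\max(\beta_1,\beta_2)^{t-k}$. Removing these factors therefore costs at most $K\eta^2h^2$ in total over all $t$. ∎

The first expression for $B_{t,k}$ also shows that $|C_t|\le Kh_t$.

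## B Proof of Theorem 3.2

### B.1 Preliminaries

In each block, let $\bar\theta=\Pi\theta$, where $\Pi$ is the orthogonal projection onto $\sigma^\perp$. Since $\Theta$ is convex and $\sigma\cdot\nabla f>0$, the pair $(\bar\theta,w)$ is a system of coordinates on $\Theta$.

Choose $\rho>0$ so small that the following hold on the closed $2\rho$-neighborhood of the limiting trajectory, taken in the maximum norm of these coordinates:

- the coordinates are defined and (ii) holds;
- each block has a batch of positive probability with $|\partial_i\ell_t(w)|\ge r_0>0$ throughout.

Call such a batch *informative*. All the $|r_t|$ are bounded on this neighborhood, say by $G$. Let $t_*$ be the exit time from the $\rho$-neighborhood, capped at $\lfloor T/\eta^2\rfloor$.

For a given block, let $\Delta_t$ be the time since the last informative batch in the two-sided stream. It has exponential tails, uniformly in $t$. For both actual and frozen sequences,
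$$|C_t|\le Kh_t\le K(1+\Delta_t).\tag{11}$$
Indeed, $\pi_{t,k}\le K\beta_2^{k-\Delta_t}$, except possibly when the sequence is the actual one and $\Delta_t>t$. In that case $h_t\le1+t$.

Give the histories $(r_t,r_{t-1},\dots)\in[-G,G]^{\mathbb N}$ the compact metric $\sum_k2^{-k}|r_{t-k}-r'_{t-k}|$. The products $U_{t-k}m_{t-k}$ and $U_{t-k}R_{t-k}^2$ are continuous, even where $R_{t-k}=0$, because $U$ is bounded. Hence $U_t$ and $C_t$ are uniformly continuous wherever $R_t$ is bounded below. Let $\omega_B$ be a common modulus of continuity on the histories having an entry of magnitude at least $r_0$ at some lag at most $B$.

### B.2 The Weights Stay Near $w^*$

Fix $0<\varepsilon<\rho$. Each $F_i$ is continuous by dominated convergence. By (ii), there is $\vartheta>0$ such that $S_i|F_i|\ge2\vartheta$ on the neighborhood wherever $|w_i-w_i^*|\ge\varepsilon/2$.

Take integers $B\le B'\le L$, with $L$ a multiple of $n$. Condition on the past at a time $t_0<t_*$ divisible by $L$. For $t_0\le t<t_0+L$, the increment of $w_i$ is $O(\eta)$, and by (9) it equals
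$$-\eta\alpha_t\big(S_i(\theta_{t_0})U_t+O(\eta L+\eta h_t)\big).$$
Compare the actual history with the history frozen at $w_{t_0}$ in which all epochs before $t_0$ are replaced by independent copies. For $t\ge t_0+B'$, their distance is at most $K(\eta L+2^{-B'})$. Over these $L$ steps, the frozen values of $U_t$ have conditional mean $F_i(w_{t_0})$ on average.

Consequently, the conditional mean of $(w_{t_0+L,i}-w_{t_0,i})/(\eta L)$ differs from $-S_i(\theta_{t_0})F_i(w_{t_0})$ by at most
$$K\Big[\sup_t\mathbb P(\Delta_t>B)+\omega_B\big(K\eta L+K2^{-B'}\big)+\sup_{t\ge B'}|\alpha_t-1|+\frac{B'}{L}+\eta L\Big].$$
Choose $B$, then $B'$, then $L$ so that this is at most $\vartheta$ for all small $\eta$.

Thus $X_k=|w_{kL,i}-w_i^*|/\eta$ has increments bounded by $KL$. While $kL<t_*$ and $X_k\ge\varepsilon/(2\eta)$, its conditional drift is at most $-\vartheta L$. For a small $\lambda_0>0$ independent of $\eta$, it follows that, on $\{kL<t_*\}$,
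$$\mathbb E\big[e^{\lambda_0X_{k+1}}\mid\text{past}\big]\le e^{\lambda_0X_k}+e^{\lambda_0(KL+\varepsilon/(2\eta))}.$$
Stop when $kL\ge t_*$ or $X_k\ge3\varepsilon/(4\eta)$. By Markov's inequality, the second event has probability $O(\eta^{-2}e^{-\lambda_0\varepsilon/(4\eta)})$. Since $\varepsilon$ was arbitrary,
$$e_\eta:=\max_{t\le t_*}\|w_t-w^*\|\longrightarrow0\quad\text{in probability.}$$

### B.3 The Slow Motion

We next compare $C_t$ with $C_t^{w^*}$. If $B\le t<t_*$ and $\Delta_t\le B$, their difference is at most $\omega_B(Ke_\eta+K2^{-t})$. By (11), the times with $\Delta_t>B$ contribute to $\eta^2\sum_{t<t_*}|C_t-C_t^{w^*}|$ an amount whose mean is at most
$$KT\sup_t\mathbb E\big[(1+\Delta_t)\mathbf 1_{\{\Delta_t>B\}}\big].$$
Letting $\eta\to0$ and then $B\to\infty$ shows that the whole sum tends to zero in probability. The ergodic theorem, applied to the i.i.d. epochs, now gives
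$$\max_{t\le t_*}\Big|\eta^2\sum_{l<t}(C_l-c)\Big|=o_{\mathbb P}(1),\qquad \eta^2\sum_{l<t_*}|C_l|=O_{\mathbb P}(1).\tag{12}$$

With probability tending to one, $\max_{t<t_*}h_t\le\log^2(1/\eta)$. The total remainder in Theorem 3.1 is then $o(1)$. Since $\Pi\sigma=0$,
$$\bar\theta_t=\bar\theta_0-\eta^2\sum_{l<t}C_l\,g(\bar\theta_l)+o_{\mathbb P}(1),\qquad t\le t_*,$$
uniformly in $t$. Here $g(\bar\theta)$ is $\Pi V$ at the point with coordinates $(\bar\theta,w^*)$.

The function $g$ is Lipschitz on our neighborhood, and the total variation of $(\bar\theta_t)_{t\le t_*}$ is $O_{\mathbb P}(1)$. Summation by parts and (12) therefore allow us to replace $C_l$ by $c$. The result is a perturbed Euler scheme for $\dot{\bar\theta}=-c\,g(\bar\theta)$, which is (2) run at rate $c$. Grönwall's inequality gives uniform convergence up to $t_*$. In particular, the probability of leaving the $\rho$-neighborhood tends to zero.

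### B.4 The Regression Model

Condition (i) follows from $\mathbb P(x_i\xi\ne0)>0$. For (ii), write
$$r_t^w=A_t(w_i-w_i^*)+\zeta_t,$$
where $A_t$ is the batch average of $x_i^2$. Changing the sign of $x_i$ shows that $\zeta_t$ is symmetric. By independence,
$$F_i(w)=\sum_k\mu_k\,\mathbb E\psi_k(r_0^w),\qquad \psi_k(z)=\mathbb E\,\frac{z}{\big(\nu_kz^2+\sum_{q\ne k}\nu_q(r^w_{-q})^2\big)^{1/2}}.$$
Each $\psi_k$ is odd and strictly increasing. Hence $\mathbb E\psi_k(\zeta_0)=0$, and $\mathbb E\psi_k(r_0^w)$ has the strict sign of $w_i-w_i^*$. ∎

## C Proof of Theorem 3.3

In this appendix and the next, write $\beta=\beta_2$, $\delta=1-\beta$, $\tau(x)=x/(1-x)$ and $k=l+u$.

### C.1 The Formula and Its Derivatives

Given the $Y_t$, the signs of the nonzero $r_t^{w^*}$ are independent and uniform. Thus
$$\mathbb E[m_km_0\mid Y]=\beta_1^k\,\mathbb E[m_0^2\mid Y],\qquad \mathbb E[m_0^2\mid Y]=(1-\beta_1)^2\sum_{j\ge0}\beta_1^{2j}Y_{-j}.$$
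By stationarity, the $k$th term of (4) has mean
$$\beta_1^k\,\mathbb E\,\frac{m_0^2\,(R_k^2-\beta^kR_0^2)}{R_0R_k^3}.$$
Substituting $R_t^2=\delta Z_t$ and $Z_k-\beta^kZ_0=\sum_{l=1}^k\beta^{k-l}Y_l$ proves (a).

Put $W=Y_{-j}Y_lZ_0^{-1/2}Z_k^{-3/2}$, and call $Y_{-j}$ and $Y_l$ the *marked* variables. Let $\langle\cdot\rangle$ denote the normalized average, over the indices and the noise, with weight $\beta_1^{2j+l+u}\beta^uW$. Define the mean age of the memory by
$$a_t=Z_t^{-1}\sum_{q\ge0}q\beta^qY_{t-q}.$$
It satisfies $a_t\le t-s+a_s$ for $s\le t$. Differentiating (5) gives
$$\beta_1\partial_{\beta_1}\log c=\langle2j+l+u\rangle-2\tau_1,\tag{13}$$
$$\beta\,\partial_\beta\log c=\tau_2+\Big\langle u-\tfrac12a_0-\tfrac32a_k\Big\rangle.\tag{14}$$
To justify this, note that the nonzero values of $Y$ are bounded above and below. On $\{W>0\}$ we therefore have $\beta^uW\le K\beta^{-(j+u)/2}$ and $a_0,a_k\le j+k+K$, locally uniformly in $\beta$.

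**Lemma C.1.** Raising any one of $j,l,u$ by one multiplies $\mathbb EW$ by a factor in $[\beta^4,\beta^{-2}]$.

*Proof.* For the upper bound, delete an unmarked variable from the interval that was lengthened, and close the gap. This recovers the original configuration and lowers each remaining age by at most one. Under this coupling, each of the two $Z$'s in the raised configuration is at least $\beta$ times its original value.

For the lower bound, use a different coupling. List the unmarked variables from newest to oldest as $Y^{(0)},Y^{(1)},\dots$, and use the same list in both configurations. The age of $Y^{(q)}$ in $Z_k$ lies in $[q,q+2]$. It enters $Z_0$ exactly when $q\ge k-1$, and then has age $q-k+1$ or $q-k+2$. Raising an index thus lowers unmarked ages by at most two. It lowers no marked age and adds no variable to $Z_0$. Each $Z$ therefore grows by a factor of at most $\beta^{-2}$. ∎

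A law on $\{0,1,\dots\}$ whose successive ratios lie in $[x,x']\subset(0,1)$ has mean in $[\tau(x),\tau(x')]$, by likelihood-ratio comparison with geometric laws. Assume $\beta^{10}\ge\beta_1$, and apply this to each index conditionally on the other two:
$$\tau(\beta_1^{2.4})\le\langle j\rangle\le\frac{\tau_2}{18},\qquad \tau(\beta_1^{1.4})\le\langle l\rangle-1\le\frac{\tau_2}{8},\qquad \tau(\beta_1^{1.5})\le\langle u\rangle\le\frac{\tau_2}{9}.\tag{15}$$
The upper bounds use $\tau(\beta^a)\le\tau_2/a$ for $a\ge1$.

### C.2 Monotonicity in $\beta_1$

We have $\tau(e^{-y})+\frac12=\frac12\coth(y/2)$, and $y\coth(y/2)$ is increasing. Hence $\tau(x^a)+\frac12\ge(\tau(x)+\frac12)/a$ for $a\ge1$. By (13) and (15),
$$\beta_1\partial_{\beta_1}\log c\ge\Big(\frac2{2.4}+\frac1{1.4}+\frac1{1.5}-2\Big)\Big(\tau_1+\frac12\Big)>0.$$
This proves (b).

### C.3 Monotonicity in $\beta_2$ at Moderate Kurtosis

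The rate is invariant under rescaling the noise, so take $\mathbb EY=1$. Put $\lambda=\log(1/\beta)$ and $x=\kappa\lambda$. The hypothesis gives $\beta\ge21/22$ and $x\le1/21$.

We first bound $\mathbb EW$ from above. The size-biased law of $Y$ has mean $\kappa$, so Jensen's inequality gives
$$1-\mathbb Ee^{-zY}\ge\mathbb E\frac{zY}{1+zY}\ge\frac{z}{1+\kappa z}.$$
Comparing a decreasing sum with its integral,
$$\mathbb Ee^{-zZ_0}\le\exp\Big(-\sum_{q\ge0}\frac{z\beta^q}{1+\kappa z\beta^q}\Big)\le(1+\kappa z)^{-1/x}.$$
Hence
$$\mathbb EZ_0^{-2}=\int_0^\infty z\,\mathbb Ee^{-zZ_0}\,dz\le\frac{\lambda^2}{(1-x)(1-2x)}.$$
Remove the marked variables from the denominators of $W$. Each remaining sum is at least $\beta^2$ times a copy of $Z_0$. Independence and Hölder's inequality give $\mathbb EW\le\beta^{-4}\mathbb EZ_0^{-2}$. Since $\lambda^2\le\delta^2/\beta$,
$$\tau_2\,\mathbb EW\le\frac{\beta^{-4}\delta}{(1-x)(1-2x)}.\tag{16}$$

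Next let $t\in\{0,k\}$ and expand $a_t$ in $\mathbb E[Wa_t]$. Discard the marked terms. There are at most two, each with coefficient $q\beta^q\le1/(e\delta)$. The remaining coefficients sum to at least $\beta/\delta^2-\beta/\delta=\beta^2/\delta^2$.

In each remaining term, size-bias the three distinct variables in the numerator. Both $Z_0$ and $Z_k$ then have mean at most $\delta^{-1}+3(\kappa-1)$. A product of negative powers is jointly convex, and the exponents here sum to $-3$. Jensen's inequality gives
$$\mathbb E[Wa_t]\ge\frac{\beta^2\delta}{(1+3(\kappa-1)\delta)^3}\ge\beta^{-7}\delta e^{-9x}.$$
Together with (16), this yields
$$\langle a_t\rangle\ge(1-x)(1-2x)e^{-9x}\,\tau_2>0.56\,\tau_2.$$
By (14) and (15), $\beta\,\partial_\beta\log c<(1+\frac19-1.12)\tau_2<0$. This proves (c). ∎

## D Proof of Theorem 3.4

Put $\varpi=pb$. After rescaling, $r_t^{w^*}$ is a sum of $b$ independent symmetric variables with values in $\{0,\pm1\}$. So $Y$ is an integer, $\mathbb EY=\varpi$, and $\mathbb EY^2\le\varpi+3\varpi^2$.

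### D.1 The Explicit Ranges

If $\Lambda\ge65$, then $\kappa\delta\le3\delta+1/\Lambda<1/22$, and Theorem 3.3(c) applies.

For small $\Lambda$, note that $Y_{-j}\ge1$ on $\{W>0\}$. On that event,
$$a_{-j}\le\sum_{q\ge1}q\beta^qY_{-j-q}.$$
The variable $W$ is nonincreasing in each $Y_{-j-q}$, so $\mathbb E[WY_{-j-q}]\le\varpi\,\mathbb EW$. Hence $\langle a_{-j}\rangle\le\varpi\beta/\delta^2=\Lambda\tau_2$.

Now use $a_0\le j+a_{-j}$ and $a_k\le k+j+a_{-j}$ in (14), and then apply (15):
$$\beta\,\partial_\beta\log c\ge\tau_2-\Big\langle2j+\tfrac32l+\tfrac12u+2a_{-j}\Big\rangle\ge\Big(\frac{31}{48}-2\Lambda\Big)\tau_2-\frac32 .$$
This is positive when $\Lambda\le0.3$, because $\tau_2\ge99$. Part (a) follows.

### D.2 The Limiting Rate Has One Peak

Let $X\sim\mathrm{Beta}(\frac32,\frac12)$. The beta integral gives
$$(d+1)^{-1/2}(d+2)^{-3/2}=\mathbb E(d+1+X)^{-2}=\int_0^\infty ze^{-z(d+1)}\,\mathbb Ee^{-zX}\,dz.$$
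Take $d=D_\Lambda$, average, and integrate by parts:
$$\Psi(\Lambda)=\int_0^\infty\phi'(z)e^{-\Lambda\operatorname{Ein}(z)}\,dz,\qquad \phi(z)=\frac{z^2}{e^z-1}\,\mathbb Ee^{-zX}.$$

Let $\bar X(z)$ be the mean of $X$ under the tilt $e^{-zX}$. Then
$$\frac{z\phi'(z)}{\phi(z)}=2-\frac{z}{1-e^{-z}}-z\bar X(z).$$
This expression tends to $1$ at zero and is negative for $z\ge2$. It is strictly decreasing on $(0,2]$, because the derivative of $z/(1-e^{-z})$ exceeds $\frac12$, while
$$(z\bar X)'=\bar X-z\operatorname{Var}_z(X)\ge-z/4.$$
So $\phi'$ changes sign exactly once, from positive to negative, at some $z_0$.

We finish with the variation-diminishing argument for Laplace transforms [9]. With $y=\operatorname{Ein}(z)$ and $y_0=\operatorname{Ein}(z_0)$,
$$\frac{d}{d\Lambda}\big[e^{\Lambda y_0}\Psi'(\Lambda)\big]=\int_0^\infty\phi'(z)\,y\,(y-y_0)\,e^{-\Lambda(y-y_0)}\,dz<0.$$
Thus $\Psi'$ has at most one zero, where it passes from positive to negative. The function $\Psi$ is positive and tends to zero at both ends of $(0,\infty)$, so that zero exists. This proves (b).

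### D.3 Convergence of the Rate and Its Derivative

Set $\beta=1-\varpi/\Lambda$ and let $\varpi\to0$, with $\Lambda$ in a compact subset of $(0,\infty)$. Let $\tilde{\mathbb E}$ denote expectation with both marked variables size-biased. By (5),
$$\Psi_{p,b}(\Lambda):=\frac{1-\beta_1^2}{\beta_1}\frac{c}{\varpi}=\Lambda\sum_{j,l,u}g_{j,l,u}\ \beta^u\,\tilde{\mathbb E}\big[Z_0^{-1/2}Z_k^{-3/2}\big],\tag{17}$$
where $g_{j,l,u}\propto\beta_1^{2j+l+u}$ are probability weights.

A size-biased variable $\tilde Y$ is at least one and has mean at most $1+3\varpi$. It therefore tends to one in probability. Also, uniformly in $z>0$,
$$1-\mathbb Ee^{-zY}=\varpi\,\mathbb E\frac{1-e^{-z\tilde Y}}{\tilde Y}=\varpi(1-e^{-z})(1+O(\varpi)).$$
A Riemann sum now shows that $\log\mathbb Ee^{-zZ_{-j-1}}\to-\Lambda\operatorname{Ein}(z)$.

For fixed indices, the unmarked variables between times $-j$ and $k$ all vanish with probability tending to one. Hence $(Z_0,Z_k)$ converges in law under $\tilde{\mathbb E}$ to $(D_\Lambda+1,D_\Lambda+2)$. Since $\beta^uZ_0^{-1/2}Z_k^{-3/2}\le\beta^{-(j+u)/2}$, dominated convergence gives $\Psi_{p,b}\to\Psi$ pointwise.

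To pass to derivatives, we bound $\Psi_{p,b}''$. The first two $\Lambda$-derivatives of $\beta^q$ are at most $K(1+\delta q)^2\beta^q$ in absolute value. Using $Y_{-j}\ge1$, we obtain, for $t\in\{0,k\}$,
$$\frac{|\partial_\Lambda Z_t|+|\partial_\Lambda^2Z_t|}{Z_t}\le K(1+j+k)^2(1+N),\qquad N=\sum_{q\ge1}(1+\delta q)^2\beta^qY_{-j-q}.$$
The mean and variance of $N$ are $O(\varpi/\delta)=O(1)$. The second derivative of each term of (17) is therefore at most
$$K\,g_{j,l,u}\,\beta^{-(j+u)/2}(1+j+k)^4,$$
which is summable uniformly for small $\varpi$. By the Arzelà–Ascoli theorem, $\Psi_{p,b}\to\Psi$ and $\Psi_{p,b}'\to\Psi'$ locally uniformly. This proves (6).

The sign of $\partial c/\partial\beta_2$ is that of $\Psi_{p,b}'(\Lambda)$. Part (a) determines it outside $[0.3,65]$ and, in the limit, shows that $\Lambda_*$ lies in this interval. Inside the interval, $\beta_2\to1$ is equivalent to $\varpi\to0$. There, uniform convergence and part (b) determine the sign away from $\Lambda_*$. This proves (d) and the statement about maximizers in (c). ∎

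## E Proofs of Theorem 3.6 and Corollary 3.7

**Proof of Theorem 3.6.** Here $r_t^w=w-w^*+\chi_t$, so (i) is immediate. At $w^*$ we have $R_t=1$ and $U_t=m_t$. Each epoch is balanced, which gives $F(w^*)=0$. Moreover,
$$F'(w^*)=\bar{\mathbb E}\Big[1-m_t\sum_k\nu_k\chi_{t-k}\Big]>0,$$
because $|m_t|<1$. This proves (ii).

Formula (4) becomes $C_t=\sum_{k\ge1}(\beta_1^km_{t-k}^2-\beta_2^km_tm_{t-k})$. Since $\bar{\mathbb E}$ is invariant under time shifts, averaging gives (7). The second term of (7) is strictly positive, because a constant $m_t$ would force a constant $\chi_t$.

If $\beta_2\le\beta_1$, it follows that $c>0$. If $\beta_2>\beta_1$, it follows that $c>\tau_1-\tau_2$. Now take the *sorted* order, with all plus signs first. As $n\to\infty$, we have $\bar{\mathbb E}m_t^2\to1$ and $\bar{\mathbb E}(m_t-m_{t-k})^2\to0$ for each $k$. Thus $c\to\tau_1-\tau_2$. ∎

**Proof of Corollary 3.7.** Fix a sorted order $\chi$ with negative rate. Give each sample in batch $t$ the loss $\frac12(w-w^*+\xi_0\chi_t+\xi)^2$, where the $\xi=\pm1$ are independent and uniform and $\xi_0>0$. Shifting time by half an epoch and changing all signs preserves the law of $r^{w^*}$. So $F(w^*)=0$ for every $b$, and (ii) follows once $F'(w^*)>0$.

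Let $b=1$. For small $\xi_0$ and $w$ near $w^*$, we have $R_t\ge\frac12$. Hence $F'(w^*)$ and $c$ are continuous in $\xi_0$. At $\xi_0=0$ both are positive, by the computation above and Theorem 3.3(a). Fix $\xi_0>0$ at which they remain positive.

Now let $b\to\infty$. The frozen history converges in probability to that of $\xi_0\chi_t$. Both $|\partial_wU_t^w|$ and $|C_t^w|$ are at most $K/R_t$. For $|w-w^*|\le\xi_0/4$, we have $R_t^{-2}\le K\beta_2^{-\Delta}$, where $\Delta$ is the time since the last batch whose mean of $\xi$ has magnitude at most $\xi_0/4$. The variable $\Delta$ is geometric with failure probability tending to zero, so $\mathbb E\beta_2^{-\Delta}$ is bounded for large $b$.

This bound justifies differentiating under the expectation and gives uniform integrability. Hence $F'(w^*)$ and $c$ converge to their values for the noise $\xi_0\chi_t$. The first limit is positive and the second is negative. ∎
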